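# On the loss of convergence order for finite elements under pointwise gradient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully discrete schemes for parabolic quasi-variational inequalities (QVIs) with the constraint $|\nabla u|\le\Gamma(u)\phi$ on the unit square are considered. Lagrange elements of any degree $k\ge1$ are used on quasi-uniform meshes. The constraint is imposed everywhere, or at the nodes of a positive symmetric quadrature rule of degree $\max(2k-2,k)$. For smooth solutions and weak coupling, the error in $L^2(H^1_0)$ is $O(\tau+h^{k/2})$. It is shown that, for every $k$, the order $k$ of best approximation can fail although data and solution are $C^\infty$. On locally periodic meshes, uniform meshes included, a smooth stationary problem is constructed whose error has the exact order $k/2+k/(2k+1)$. On specially designed meshes, the exact order $k/2$ occurs. Both examples have a non-constant $\phi$, and both lower bounds carry over to the parabolic QVI. Finally, a mixed scheme is shown to attain $O(\tau+h^k)$ for smooth solutions and weak coupling.

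**Mathematics Subject Classification:** 49J40, 65K15, 65M60, 65N15, 65N30

**Keywords:** Quasi-variational inequality, gradient constraints, finite elements, locking, lower error bounds

## 1. Introduction

Pointwise bounds on the gradient entered the theory of variational inequalities (VIs) through elastoplastic torsion, one of the model problems of Glowinski, Lions and Trémolières [12]. In critical-state models of superconductors the bound depends on the solution, and a quasi-variational inequality (QVI) results; see Prigozhin [16] and the survey [17].

Hintermüller and Rautenberg [14], extending their elliptic result [13], studied parabolic QVIs with bounds of the form $\Gamma(u)\phi$. They proved uniqueness for weak coupling and convergence of a time discretization. In their last section they ask under which conditions a spatial discretization of the constraint gives a useful method.

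The obvious discretization imposes the bound on a finite element function, either everywhere or at selected points. Convergence of discrete sets of this kind is studied in [15]. Less is known about rates. For torsion and linear elements, the classical estimate is $O(h^{1/2-1/p})$ if $u\in W^{2,p}$; see [11]. First order has been obtained through an equivalent obstacle problem when load and bound are constant [6], [7], and with stress-based or nonconforming elements under regularity of a dual variable [1], [10]. Reduced guaranteed rates are also reported for higher-order methods in elastoplasticity [3]. All of these are upper bounds. They do not decide whether the obvious scheme actually loses accuracy when the solution is smooth.

In this paper we show that it does, for every polynomial degree $k$. We work in two dimensions with quasi-uniform meshes. The points at which the bound is imposed are assumed to include the nodes of a positive quadrature rule of degree $\max(2k-2,k)$ (Assumption 1). The results are the following.

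1. On every locally periodic family of meshes, there is a stationary problem with $C^\infty$ data, solution and multiplier whose $H^1$-error has the exact order
$$r_k:=\frac k2+\frac k{2k+1}$$
(Theorem 3.5). Linear, quadratic and cubic elements then converge with orders $5/6$, $7/5$ and $27/14$ on a uniform mesh.
2. For smooth solutions the order is at least $k/2$, provided in the QVI case that the coupling is weak (Proposition 2.2). On suitable meshes it is exactly $k/2$ for a smooth stationary problem (Theorem 4.3).
3. A mixed scheme, which imposes the bound through local moments, is quasi-optimal in space if the coupling is weak and the flux belongs to $H^1(\mathrm I;L^2)$. It has order $k$ for smooth solutions (Theorem 5.2).

The examples in 1 and 2 use a non-constant bound $\phi$. Their lower bounds carry over to the fully discrete parabolic QVI, for every Lipschitz functional $\Gamma$ with a positive lower bound and all time steps $\tau\le1/16$ (Corollary 4.4).

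The reason for the exponent $r_k$ is as follows. A finite element function that is constant in a direction transversal to all edges is a single polynomial. To follow a solution with a non-zero derivative of order $k+1$ across its gradient lines, the discrete solution must therefore leave a slack of order $h^k$ in the constraint. This acts as a total variation penalty on the derivative of order $k$. The penalty flattens an extremum of that derivative in a layer of width $h^{k/(2k+1)}$.

The effect is a form of locking; compare [2]. We measure it by a cell problem, as in periodic homogenization [4], and by the dual of that problem. The scaling argument that connects VIs and QVIs is taken from [13], [14]. The upper bound $k/2$ follows the method of [9], [11]. The mixed scheme rests on the idea of Falk and Mercier [10], developed in [1], of approximating the total flux.

Section 2 states the problems and reduces the lower bounds to stationary VIs. Periodic meshes are treated in Section 3, the order $k/2$ in Section 4, and the mixed scheme in Section 5. Section 6 lists open questions.

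**1.1. Notation.** Let $\Omega=(0,1)^2$, $\mathrm I=(0,1)$, $V=H^1_0(\Omega)$ with $|v|_V=|\nabla v|_{L^2}$, and $\mathscr V=L^2(\mathrm I;V)$. The $L^2(\Omega)$ product is $(\cdot,\cdot)$, and points are written $\mathbf x=(x,y)$. Polynomials of degree at most $j$ form the space $\mathbb P_j$.

The mesh parameter $h$ runs through a null sequence. Triangulations $\mathcal T_h$ are conforming and quasi-uniform, so diameters and inradii are comparable to $h$. The space $V_h\subset V$ consists of the continuous piecewise $\mathbb P_k$ functions, and $\mathcal I_h$ is Lagrange interpolation. Derivatives of piecewise polynomials are taken elementwise. Constants $c,C>0$ do not depend on $h$ or $\tau$.

## 2. Problem formulation

Let $\phi\in C(\bar\Omega)$ be positive, $f\in L^2(\mathrm I\times\Omega)$, and $K=\{v\in V:|\nabla v|\le\phi\text{ a.e.}\}$. Let $\Gamma:\mathscr V\to[\gamma_0,\infty)$, with $\gamma_0>0$, have Lipschitz constant $L_\Gamma$. We put
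$$q:=2L_\Gamma|f|_{\mathscr V'}/\gamma_0$$
and speak of *weak coupling* if $q<1$.

**Problem (P).** Find $u\in\mathscr V\cap H^1(\mathrm I;L^2(\Omega))$ with $u(0)=0$ such that, for a.e. $t$, $u(t)\in\Gamma(u)K$ and
$$(u'-f,v-u)+(\nabla u,\nabla(v-u))\ge0,\qquad\forall v\in\Gamma(u)K.$$

A solution is called *smooth* if $u\in C^\infty(\bar{\mathrm I}\times\bar\Omega)$ and there is $0\le\lambda\in C^\infty(\bar{\mathrm I}\times\bar\Omega)$ with
$$u'-\operatorname{div}((1+\lambda)\nabla u)=f,\qquad\lambda\,(\Gamma(u)\phi-|\nabla u|)=0.$$

### 2.1. Discrete constraint sets

Let $Z$ be a subset of a closed reference triangle, and $Z_T$ its affine image in a triangle $T$.

**Assumption 1.** *The set $Z$ is closed, semi-algebraic and invariant under permutations of the vertices. It contains the nodes of a symmetric quadrature rule with positive weights that is exact on $\mathbb P_{\max(2k-2,k)}$.*

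This is assumed throughout Sections 2–4. The main examples are the whole triangle and the set of quadrature nodes. A polynomial $p\in\mathbb P_{k-1}$ that vanishes at the nodes has $\int p^2=0$. Hence the values at the nodes control every norm on $\mathbb P_{k-1}$.

We call the points of the sets $Z_T$ *sample points*, and define
$$K_h=\{v\in V_h:\ |\nabla(v|_T)|\le\phi\text{ on }Z_T\text{ for all }T\in\mathcal T_h\}.$$
If $Z$ is the whole triangle, then $K_h=K\cap V_h$.

Let $\tau=1/n$, $t_m=m\tau$ and $\mathrm I_m=(t_{m-1},t_m)$. Write $f^m$ for the mean of $f$ on $\mathrm I_m$, and $d_\tau v^m=(v^m-v^{m-1})/\tau$. Sequences are identified with step functions in $\mathscr V$.

**Problem (P$_h$).** Find $u_h=\{u_h^m\}_{m=1}^n$, with $u_h^0=0$, such that $u_h^m\in\Gamma(u_h)K_h$ and
$$(d_\tau u_h^m-f^m,v-u_h^m)+(\nabla u_h^m,\nabla(v-u_h^m))\ge0,\qquad\forall v\in\Gamma(u_h)K_h.$$

Let $S_h(\gamma,f)$ be the solution when $\Gamma(u_h)$ is replaced by a number $\gamma>0$. Scaling and the usual energy estimate give
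$$S_h(\gamma,f)=\gamma S_h(1,f/\gamma),\quad S_h(1,0)=0,\quad|S_h(1,f)-S_h(1,g)|_{\mathscr V}\le|f-g|_{\mathscr V'}.\tag{1}$$

**Lemma 2.1.** *Problem* (P$_h$) *has a solution, which is unique if $q<1$. For all solutions $u$ of* (P) *and $u_h$ of* (P$_h$),
$$(1-q)|u-u_h|_{\mathscr V}\le|u-S_h(\Gamma(u),f)|_{\mathscr V}\le(1+q)|u-u_h|_{\mathscr V}.$$

*Proof.* By (1), $|S_h(\gamma,f)|_{\mathscr V}\le|f|_{\mathscr V'}$ and
$$|S_h(\gamma_1,f)-S_h(\gamma_2,f)|_{\mathscr V}\le2|f|_{\mathscr V'}|\gamma_1-\gamma_2|/\gamma_1.$$
Thus $\gamma\mapsto\Gamma(S_h(\gamma,f))$ is a bounded self-map of $[\gamma_0,\infty)$ with Lipschitz constant $q$. It has a fixed point, which is unique if $q<1$. Moreover, $|S_h(\Gamma(u),f)-u_h|_{\mathscr V}\le q|u-u_h|_{\mathscr V}$. □

**Proposition 2.2.** *If $u$ is a smooth solution and $q<1$, then $|u-u_h|_{\mathscr V}\le C(\tau+h^{k/2})$.*

*Proof.* Put $\gamma=\Gamma(u)$, $\tilde u=S_h(\gamma,f)$ and $\sigma^m=(\lambda\nabla u)(t_m)$. For a large constant $A$, the function $w^m=(1+Ah^k)^{-1}\mathcal I_hu(t_m)$ lies in $\gamma K_h$. Testing with it, we obtain for $\theta=\tilde u-w$
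$$(d_\tau\theta^m,\theta^m)+|\theta^m|_V^2\le(\sigma^m,\nabla\theta^m)+C(\tau+h^k)|\theta^m|_V.$$
At the quadrature nodes, $\sigma^m\cdot\nabla\tilde u^m\le\sigma^m\cdot\nabla u(t_m)$. The quadrature error of each side is $O(h^k)$. For the left side this holds because $\nabla\tilde u^m$ is bounded and $\sigma^m$ is elementwise within $O(h^k)$ of $\mathbb P_{k-1}^2$. Hence $(\sigma^m,\nabla\theta^m)\le Ch^k$. Sum over $m$ and apply Lemma 2.1. □

### 2.2. Stationary problems

Both examples have the following form. Take a point of $\Omega$ as the origin. Let $D_j$ be the disc of radius $jr$ about it, with $\bar D_6\subset\Omega$. Choose $U\in C_c^\infty(\Omega)$ with $\nabla U\ne0$ on $D_6$, and a smooth $\lambda\ge0$ supported in $\bar D_1$. Choose a smooth positive $\phi\ge|\nabla U|$ with
$$\phi=|\nabla U|\text{ on }D_2,\qquad\phi\ge|\nabla U|+1\text{ outside }D_3.$$
We also fix $\chi_0\in C_c^\infty(D_5)$ with $\chi_0=1$ on $D_4$.

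Put $F=-\operatorname{div}((1+\lambda)\nabla U)$ and $J(v)=\frac12|v|_V^2-(F,v)$. With the notation $e=U-v$, which we keep throughout,
$$\mathcal E(v):=J(v)-J(U)=\tfrac12|e|_V^2+\int_\Omega\lambda\nabla U\cdot\nabla e.\tag{2}$$
Therefore $U$ minimizes $J$ on $K$. Let $U_h$ be the minimizer on $K_h$. The proof of Proposition 2.2, without time differences, gives
$$|U-U_h|_V\le Ch^{k/2}.\tag{3}$$

Expanding $|\nabla U-\nabla e|^2$ yields two facts about $v\in V_h$.

- **F1.** If $v\in K_h$, then $\nabla U\cdot\nabla e\ge0$ at the sample points in $D_2$.
- **F2.** If $|\nabla e|\le1$ in $\Omega$, and $\nabla U\cdot\nabla e\ge\frac12|\nabla e|^2$ at the sample points in $D_3$, then $v\in K_h$.

**Lemma 2.3.** *Given $U,\lambda,\phi$ as above, there is a smooth $f$ with the following property. For every $\Gamma$, and after multiplying $\phi$ by a constant,* (P) *has a smooth solution $u$ such that all solutions of* (P$_h$) *with $\tau\le1/16$ satisfy*
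$$|u-u_h|_{\mathscr V}\ge\frac{|U-U_h|_V}{5(1+q)}.$$

*Proof.* Take smooth $a_1,a_2:\bar{\mathrm I}\to[0,1]$ with $a_1(0)=0$, $a_1=1$ on $[\frac14,1]$, $a_2=0$ on $[0,\frac14]$, and $a_2=1$ on $[\frac12,1]$. Let $f$ be the load belonging to $u=a_1U$ and the multiplier $a_2\lambda$. Then $u$ solves (P) for the bound $\phi/\Gamma(u)$, and $f=F$ for $t\ge\frac12$.

Put $\tilde u=S_h(\Gamma(u),f)$, $D=|u-\tilde u|_{\mathscr V}$ and $d=|U-U_h|_V$. There is an interval $\mathrm I_{m_0}\subset[\frac12,\frac34]$ with $|\tilde u^{m_0}-U|_V^2\le8D^2$. For $m>m_0$, the inequalities for $\tilde u^m$ and $U_h$ give
$$(d_\tau\tilde u^m,\tilde u^m-U_h)+|\tilde u^m-U_h|_V^2\le0.$$
We sum and use $|v|_{L^2}^2\le|v|_V^2/(2\pi^2)$ to get
$$\sum_{m>m_0}\tau|\tilde u^m-U_h|_V^2\le\frac{(d+3D)^2}{4\pi^2}.$$
Since $1-t_{m_0}\ge\frac14$, this implies $d/2\le D+(d+3D)/(2\pi)$, so $d\le5D$. Lemma 2.1 concludes the proof. □

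## 3. The exact order on periodic meshes

**Assumption 2.** *There is a periodic triangulation $\mathcal T$ of the plane such that $\mathcal T_h$ coincides with $h\mathcal T$ in a fixed neighborhood of a point of $\Omega$, taken as the origin.*

This holds for the standard uniform meshes and for successive uniform refinements of any initial triangulation. Rotate the axes so that no edge of $\mathcal T$ is parallel to the $x$-axis. Let $\mathbb L$ be the period lattice. After rescaling $h$, a period cell $\mathcal C$, made of triangles, has area one.

In the setting of Section 2.2, with $r$ sufficiently small, we take
$$U=x+\frac{y^{k+2}}{(k+2)!}\ \text{ on }D_6,\qquad\lambda=\exp\Big(\frac{-1}{r^2-|\mathbf x|^2}\Big)\ \text{ on }D_1.\tag{4}$$
On $D_6$ we have $\partial_y^{k+1}U=y$ and $\nabla U=b(y):=(1,y^{k+1}/(k+1)!)$.

### 3.1. The cell problem

We use coordinates $(X,Y)$ on $\mathcal T$. Let $V_\#$ be the space of periodic continuous piecewise $\mathbb P_k$ functions. Let $\mathcal Z$ be the disjoint union of the sets $Z_T$, $T\subset\mathcal C$. The gradient at a point of $\mathcal Z$ is taken from its own triangle. Finally, let $\xi$ be $Y^{k+1}/(k+1)!$ minus its Lagrange interpolant. The function $\xi$ is continuous and periodic, and the quadrature rule gives
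$$\sum_i\omega_i\nabla w(\hat z_i)=\int_{\mathcal C}\nabla w=0,\qquad w\in V_\#+\mathbb R\xi.\tag{5}$$
Here $\hat z_i\in\mathcal Z$ and $\omega_i>0$ are the nodes and weights on $\mathcal C$.

**Lemma 3.1.** *For small $y\ne0$ there are $W(y)>0$, $\zeta(y,\cdot)\in V_\#$, a fixed number of points $z_i(y)\in\mathcal Z$, and weights $\nu_i(y)\ge0$ with sum one, such that:*

(i) *$W+b\cdot\nabla(\operatorname{sgn}(y)\xi+\zeta)\ge0$ on $\mathcal Z$.*

(ii) *$\sum_i\nu_i\,b\cdot\nabla w(z_i)=0$ for all $w\in V_\#$, and $\sum_i\nu_i\,b\cdot\nabla\xi(z_i)=-\operatorname{sgn}(y)W$.*

(iii) *On either side of $y=0$, each $z_i$ stays in one triangle, and $W,\zeta,z_i,\nu_i$ are smooth in $y$, with derivatives of order $j\ge0$ bounded by $C_j|y|^{-j}$.*

(iv) *The one-sided limits $W_\pm=W(0\pm)$ exist and are positive.*

*Proof.* A continuous piecewise polynomial $w$ on $\mathcal T$ with $\partial_Xw=0$ is a single polynomial. Indeed, neighboring pieces are polynomials in $Y$ that agree on an interval. Thus $\partial_X$ is injective on the functions of $V_\#$ with mean zero. The same holds for $b(y)\cdot\nabla$, uniformly for small $y$.

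Define
$$W(y)=\inf_\zeta\,\max_{\mathcal Z}\,\big(-b(y)\cdot\nabla(\operatorname{sgn}(y)\xi+\zeta)\big),$$
where $\zeta\in V_\#$ has mean zero. By (5) and the choice $\zeta=0$, we have $0\le W\le C$. If $b\cdot\nabla\zeta\ge-C$ on $\mathcal Z$, then (5) bounds $b\cdot\nabla\zeta$ at the nodes, and injectivity bounds $\zeta$. So minimizers exist and are uniformly bounded. This gives (i).

Write the maximum as one over probability measures on $\mathcal Z$. The minimax theorem gives a measure satisfying (ii). By Carathéodory's theorem, it may be taken to have $\dim V_\#+2$ atoms.

Conditions (i) and (ii) are semi-algebraic. We use two standard facts [5], [8]. A semi-algebraic family of non-empty sets has a semi-algebraic selection. A bounded semi-algebraic function of $y>0$ is, near $0$, a convergent power series in $y^{1/p}$ for some integer $p$. These facts give (iii) and the existence of one-sided limits $W_\pm$ and $\zeta_\pm$.

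Suppose that $W_\pm=0$. Then $\partial_X(\pm\xi+\zeta_\pm)$ is piecewise $\mathbb P_{k-1}$ and non-negative at the nodes. By (5), it vanishes. The piecewise $\mathbb P_k$ function $\pm(Y^{k+1}/(k+1)!-\xi)-\zeta_\pm$ is then a single polynomial of degree at most $k$. This is impossible, since $\xi$ and $\zeta_\pm$ are bounded. □

We take $r$ so small that the lemma applies for $0<|y|\le12r$. For a small parameter $\varepsilon>0$, put
$$\ell=h^{k/(2k+1)},\quad\varrho=\varepsilon\ell,\quad\langle y\rangle=(y^2+\varrho^2)^{1/2},\quad\kappa=\frac{\ell^2}{\log^2h},\quad\Lambda=\int_\Omega\lambda|y|W(y).$$
Note that $h^k=\ell^{2k+1}$, $h^k\ell^2=h^{2r_k}$ and $h=o(\kappa)$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$.

In the rest of this section, $h\to0$ with $\varepsilon$ fixed. The constants $c_0,C_0$ do not depend on $\varepsilon$. Other constants may.

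### 3.2. An upper bound for the discrete energy

**Proposition 3.2.** *For small $\varepsilon$,*
$$\mathcal E(U_h)\le h^k\big(\Lambda-c_0\varepsilon\ell^2+C_0\varepsilon^2\ell^2+o(\ell^2)\big).$$

*Proof.* Choose $G\in C_c^\infty(-1,1)$ with $G(Y)=-Y^k/k!$ for $|Y|\le\frac12$. Put
$$g(y)=\varepsilon\ell^{k+2}G(y/\ell),\qquad\beta=y-g^{(k+1)},\qquad A=\theta(y/\varrho)|\beta|.$$
For small $\varepsilon$, the function $\beta$ has the sign of $y$, and $|\beta|\le2|y|$. With $\omega(s)=1-\theta(s/2)$ and a large $C_0$, define
$$R(y)=h^k\Big(AW+C_0\varrho\,\omega(y/\varrho)+C_0\varepsilon^2\ell\,\omega(y/\ell)+\frac\kappa{\langle y\rangle}\Big).$$
Let $\psi$ solve $b\cdot\nabla\psi=R-b\cdot\nabla g$ on $D_6$, with $\psi=0$ on $\{x=0\}$. The right side has derivatives of order $j$ bounded by $C_jh^k\langle y\rangle^{1-j}$. The flow of $b$ is smooth and, for small $r$, changes $|y|$ by at most a factor $2$. Integration along it gives
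$$|D^j\psi|\le C_jh^k\langle y\rangle^{1-j}.\tag{6}$$

Consider
$$v=\mathcal I_h\Big(U-\chi_0\big(g+\psi+h^{k+1}A(y)\zeta(y,\mathbf x/h)\big)\Big).$$
The functions $\beta$ and $A\zeta$ are Lipschitz in $y$, uniformly in $h$. Together with (6), this gives $|\nabla e|_{L^\infty}\to0$ and
$$|e|_V^2\le C_0\varepsilon^2\ell^{2k+3}+Ch^{2k}.\tag{7}$$
On $D_3$ it also gives $e=g+\psi+O(h^{k+1})$ and
$$\nabla e=\nabla(g+\psi)+h^k(\beta\nabla\xi+A\nabla\zeta)+O\big(h^{k+1}+h^{2k}\langle y\rangle^{-k}\big).$$
Here $\nabla\xi$ and $\nabla\zeta$ are gradients in the cell variable, evaluated at $\mathbf x/h$. The remainder is $o(h^k\kappa/\langle y\rangle)$, because $h+\ell^{k+2}=o(\kappa)$.

At a sample point, Lemma 3.1(i) shows that
$$b\cdot(\beta\nabla\xi+A\nabla\zeta)\ge-AW-C_0\varrho\,\omega(y/\varrho).$$
Hence, at the sample points in $D_3$,
$$b\cdot\nabla e\ge C_0\varepsilon^2\ell^{2k+2}\omega(y/\ell)+\frac{h^k\kappa}{2\langle y\rangle}\ge|g'|^2+Ch^{2k}\ge\tfrac12|\nabla e|^2.$$
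By F2, $v\in K_h$.

Integration by parts in the term $e-g-\psi$ gives $\int\lambda b\cdot\nabla e=\int\lambda R+O(h^{k+1})$. Since $G^{(k)}(0)=-1$,
$$\int\lambda AW\le\int\lambda|\beta|W=\Lambda-\varepsilon\ell^2(W_++W_-)\int\lambda(x,0)\,dx+o(\ell^2).$$
The other terms of $R$ contribute at most $h^k(C_0\varepsilon^2\ell^2+C\kappa|\log h|)$, after enlarging $C_0$. Now (2), (7) and $\mathcal E(U_h)\le\mathcal E(v)$ prove the claim. □

### 3.3. A lower bound for the discrete energy

For $w\in V_h$, let $w_T$ be the polynomial that equals $w$ on $T$. Let $a_w$ be the piecewise constant function whose value on $T$ is the largest of the numbers $h^{-1}|w_T-w_{T'}|_{L^\infty(T)}$, where $T'$ shares an edge with $T$.

**Lemma 3.3.** *Let $Q$ be a square of side $\rho\ge Ch$ with $2Q\subset\Omega$. There is $P\in\mathbb P_k$ such that*
$$|D^j(w-P)|_{L^1(Q)}\le C\rho^{k+1-j}h^{-k}|a_w|_{L^1(2Q)},\qquad0\le j\le k.$$

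*Proof.* Choose $P$ so that all elementwise derivatives of $w-P$ of order at most $k$ have mean zero on $Q$. The jumps of $D^jw$ are bounded by $Ch^{1-j}a_w$. The Poincaré inequality in $BV$ therefore gives
$$|D^j(w-P)|_{L^1(Q)}\le C\rho\big(|D^{j+1}(w-P)|_{L^1(Q)}+h^{-j}|a_w|_{L^1(2Q)}\big).$$
Apply this for $j=k,k-1,\dots,0$. □

**Proposition 3.4.** *Uniformly in $v\in K_h$,*
$$\int_\Omega\lambda b\cdot\nabla e\ge h^k\big(\Lambda-C_0\varepsilon^2\ell^2-o(\ell^2)\big)-Ch^{r_k}|e|_V.$$

*Proof.* Put $w=\mathcal I_hU-v$ and $\mu=\lambda/\langle y\rangle$. Call a term *negligible* if it is $O(h^N(1+|w|_V))$, where $N$ can be taken as large as we wish. Fix $\vartheta>0$ with $(k+2)\vartheta<1/(2k+1)$, and let $\delta=h^{1-\vartheta}$. Then $\delta=o(\varrho)$ and $h^{1-(k+2)\vartheta}=o(\kappa)$.

For $|\mathbf x-\mathbf x'|\le C\varrho$ and small $h$,
$$\mu(\mathbf x')\le C\mu(\mathbf x)+h^N,\qquad\frac{|\nabla\lambda(\mathbf x')|}{\langle y'\rangle}\le h^{-\vartheta}\mu(\mathbf x)+h^N.\tag{8}$$
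Indeed, by (4), $\lambda$ and $\nabla\lambda$ are smaller than any power of $h$ where $r^2-|\mathbf x'|^2\le\log^{-2}h$. Near all other points, $|\nabla\log\lambda|\le C\log^4h$.

*Step 1: a discrete multiplier.* Let $\eta(y)=\theta(y/\varrho)(1-\kappa/\langle y\rangle)$. Collect in one list $(z_i,p_i)$ the points $z_i(y)$ with weights $\eta\nu_i$, and the quadrature nodes with weights $(1-\eta)\omega_i$. Points for $y>0$ and for $y<0$ receive different indices, with weight zero on the other side. Then $p_i\ge0$ and $\sum p_i=1$.

By a smooth change of the parameter $y$, extend each moving point $z_i$ from $\{\varrho/2\le\pm y\le2r\}$ to all $y$, with derivatives of order $j$ bounded by $C_j\langle y\rangle^{-j}$. The maps $\Psi_i(\mathbf x)=\mathbf x+hz_i(y)$ are diffeomorphisms for small $h$. Put
$$B_i=\big((\lambda p_ib)\circ\Psi_i\big)\det D\Psi_i.$$
Then $|D^jB_i|\le C_j\langle y\rangle^{-j}$ and $B_i=\lambda p_ib+O(h/\langle y\rangle)$. Define
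$$M(\varphi)=h^2\sum_i\sum_{\mathbf x\in h\mathbb L}B_i(\mathbf x)\cdot\nabla\varphi(\Psi_i(\mathbf x)),\qquad\mathcal L(\varphi)=M(\varphi)-\int\lambda b\cdot\nabla\varphi.$$
Each $\Psi_i(\mathbf x)$ in this sum is a sample point. By F1, all terms of $M(e)$ are non-negative.

On a triangle in $D_2$, let $s\ge0$ be the maximum of $b\cdot\nabla e$ over its quadrature nodes, and put $S=\int\mu s$. Since $1-\eta\ge\kappa/\langle y\rangle$, we have, up to a negligible term,
$$M(e)\ge c\kappa S.\tag{9}$$

Let $\tilde w$ be the convolution of $w$ with a smooth compactly supported kernel at scale $\delta$ that reproduces $\mathbb P_k$. We estimate $\mathcal L$ on the three parts of
$$e=(U-\mathcal I_hU)+\mathcal I_h\tilde w+(w-\mathcal I_h\tilde w).$$

*Step 2: the first part.* Integration by parts gives $\int\lambda b\cdot\nabla(U-\mathcal I_hU)=O(h^{k+1})$. Moreover,
$$\nabla(U-\mathcal I_hU)(\Psi_i(\mathbf x))=h^ky\,\nabla\xi(z_i(y))+O(h^{k+1}).$$
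By (5) and Lemma 3.1(ii), $M(U-\mathcal I_hU)$ is, up to $O(h^{k+1})$, a Riemann sum of $-h^k\lambda\eta|y|W$. The function $\lambda\eta|y|W$ is uniformly Lipschitz. Hence
$$\mathcal L(U-\mathcal I_hU)\le-h^k(\Lambda-C_0\varrho^2-C\kappa).\tag{10}$$

*Step 3: the second part.* We have $|D^j\tilde w|\le C_j\delta^{-j}|w|_V$ for $j\ge1$. Suppose that a function with fixed bounded support has derivatives of every order $j$ bounded by $C_jH\delta^{-j}$. By Poisson summation, its Riemann sum over $h\mathbb L$ differs from its integral by $O(H(h/\delta)^N)$. So the sums in this step may be replaced by integrals, with negligible error.

The changes of variables $\Psi_i$ and the identity $\sum p_i=1$ then show that $\mathcal L(\tilde w)$ is negligible.

Next, expand $\tilde w$ at each lattice point to a high order $N'$. Up to a negligible term, $M(\mathcal I_h\tilde w-\tilde w)$ is a sum of the integrals
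$$h^{|\alpha|-1}\int B_i\cdot\nabla\xi_\alpha(z_i(y))\,D^\alpha\tilde w,\qquad k+1\le|\alpha|\le N'.$$
Here $\xi_\alpha$ is the interpolant of $(X,Y)^\alpha/\alpha!$ minus that polynomial. After $|\alpha|-1$ integrations by parts, each integral is bounded by
$$Ch^{|\alpha|-1}\big|\langle y\rangle^{1-|\alpha|}\big|_{L^2}|w|_V\le Ch^k\varrho^{1/2-k}|w|_V\le Ch^{r_k}|w|_V.$$
The term $\int\lambda b\cdot\nabla(\mathcal I_h\tilde w-\tilde w)$ is an average over $z\in\mathcal C$ of lattice sums of the same form, with coefficient $(\lambda b)(\mathbf x+hz)$. It satisfies the same bound. Thus, up to a negligible term,
$$|\mathcal L(\mathcal I_h\tilde w)|\le Ch^{r_k}|w|_V.\tag{11}$$

*Step 4: the third part.* Let $\varphi$ be the Lagrange basis function at a point $\mathbf x_*$. In $M(\varphi)$, replace $B_i$ by $(\lambda p_ib)(\mathbf x_*)$ and $z_i(y)$ by $z_i(y_*)$. The sum over the lattice then periodizes $\varphi$. The result is zero by (5) and Lemma 3.1(ii).

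The replacement error and $\int\lambda b\cdot\nabla\varphi$ are both bounded by $Ch^2$ times the local supremum of $(\lambda+|\nabla\lambda|)/\langle y\rangle$. Expanding in the basis and using (8), we obtain, up to a negligible term,
$$|\mathcal L(w-\mathcal I_h\tilde w)|\le Ch^{-\vartheta}\int\mu\,|w-\mathcal I_h\tilde w|.$$
The map $w\mapsto w-\mathcal I_h\tilde w$ annihilates $\mathbb P_k$. It is bounded from $L^1$ of a fixed multiple of a square of side $\delta$ to $L^1$ of that square. Apply Lemma 3.3 on these squares and use (8). Up to a negligible term, this gives
$$|\mathcal L(w-\mathcal I_h\tilde w)|\le Ch^{-\vartheta}\delta^{k+1}h^{-k}\int\mu a_w=o(\kappa)\int\mu a_w.\tag{12}$$

*Step 5: the slack controls the jumps.* On each triangle let $n_w=\sum_{j=1}^k|D^jw|_{L^\infty(T)}$. At the quadrature nodes of $T$,
$$|b\cdot\nabla w|\le s+Ch^k\langle y\rangle.$$
On $T$ and its neighbors, $b\cdot\nabla w_T$ differs from its Taylor polynomial of degree $k-1$ by at most $Ch^kn_w|_T$. Since the nodes control $\mathbb P_{k-1}$, the function $|b\cdot\nabla w_T|$ is bounded there by the maximum on $T$ of $C(s+h^k\langle y\rangle+h^kn_w)$.

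The polynomial $p=w_T-w_{T'}$ vanishes on the common edge, and $b$ is uniformly transversal to that edge. Thus $h^{-1}|p|_{L^\infty(T)}\le C|b\cdot\nabla p|_{L^\infty(T)}$ for small $h$. Consequently, up to a negligible term,
$$\int\mu a_w\le CS+Ch^k+Ch^k\int\mu n_w.$$

On a square $Q$ of side $\varrho$, Lemma 3.3 and the inverse inequality for $P$ give
$$h^k|n_w|_{L^1(Q)}\le C\varrho\,|a_w|_{L^1(4Q)}+Ch^k\varrho^{1-k}|\nabla w|_{L^1(4Q)}.$$
Sum these bounds with the weight $\mu$, using (8) and $|\mu|_{L^2}\le C\varrho^{-1/2}$. The term $C\varrho\int\mu a_w$ can be absorbed. We arrive at
$$\int\mu a_w\le C\big(S+h^k+h^{r_k}|w|_V\big).\tag{13}$$

Finally, $\int\lambda b\cdot\nabla e=M(e)-\mathcal L(e)$. Insert (9)–(13). The term $o(\kappa)S$ is absorbed by (9). Since $|w|_V\le|e|_V+Ch^k$ and $h^{r_k}=o(\ell^2)$, the claim follows. □

We can now state the main result.

**Theorem 3.5.** *Let $k\ge1$ and let Assumptions 1 and 2 hold. For the $C^\infty$ stationary problem defined by* (4), *there are $c,C>0$ such that, for all small $h$,*
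$$c\,h^{\frac k2+\frac k{2k+1}}\le|U-U_h|_V\le C\,h^{\frac k2+\frac k{2k+1}}.$$

*Proof.* Put $d_h=h^{-r_k}|U-U_h|_V$. Combine (2) with Propositions 3.2 and 3.4, and divide by $h^k\ell^2=h^{2r_k}$. This yields
$$\tfrac12d_h^2-Cd_h\le-c_0\varepsilon+2C_0\varepsilon^2+o(1).$$
Fix $\varepsilon$ so small that the right side is eventually below $-c_0\varepsilon/2$. Then $c_0\varepsilon/(2C)\le d_h\le2C$. □

**Remark 1.** The same solution satisfies $\operatorname{dist}_V(U,K_h)\le Ch^k$, as the dilated interpolant shows. Thus an approximation estimate of optimal order for the discrete constraint set does not imply one for the discrete solution.

## 4. Meshes on which the order is $k/2$

We now let the mesh depend on $h$ through a small tilt. Let $\hat U=X^{k+1}/(k+1)$. A function on a mesh in the $(X,Y)$-plane is called a *slack* if it lies in $X^k+\mathbb P_{k-1}$ on each triangle and is non-negative at the quadrature nodes.

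Let $\bar S_T$ be the mean of a slack $S$ on a triangle $T$ whose extent in $X$ is at most $d$. Subtract $(X-X_T)^k$, where $X_T$ is the abscissa of a point of $T$, and use Assumption 1. This gives
$$\bar S_T\ge0,\qquad|S|_{L^\infty(T)}\le C_1(\bar S_T+d^k),\tag{14}$$
with $C_1$ independent of the shape of $T$.

A *star* is a triangle divided into three by an interior vertex.

**Lemma 4.1.** *There is a star without horizontal edges on which $\int S\ge c>0$ for every slack of the form $S=\partial_X(\hat U-v)$, with $v$ continuous and piecewise $\mathbb P_k$.*

*Proof.* By (14) and compactness, it suffices to find a star on which no such $S$ vanishes at all nodes. Suppose that one exists for every star without horizontal edges. Let the center be $0$ and the outer vertices $P_i=(x_i,1/u_i)$, $i\in\mathbb Z/3$.

At the point $aP_i+a'P_{i+1}$ we then have
$$S=X^k-\sum_{|\alpha|<k}A_\alpha(x_i,x_{i+1})\,a^{\alpha_1}(a')^{\alpha_2}.$$
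The coefficients $A_\alpha$ are fixed linear combinations of the values of $X^k$ at the nodes. Hence they are homogeneous polynomials of degree $k$.

Integrate the polynomial piece of $S$ belonging to $(0,P_i,P_{i+1})$ horizontally, from $Yu_iP_i$ to $Yu_{i+1}P_{i+1}$. By continuity of $\hat U-v$, the three integrals sum to zero for all $Y$. For $j<k$, the coefficient of $Y^{j+1}$ gives $\sum_iG_j(P_i,P_{i+1})=0$, where
$$G_j(P_1,P_2)=(x_2u_2-x_1u_1)\sum_{|\alpha|=j}c_\alpha A_\alpha(x_1,x_2)u_1^{\alpha_1}u_2^{\alpha_2}$$
and $c_\alpha=\int_0^1(1-t)^{\alpha_1}t^{\alpha_2}dt>0$.

This polynomial identity holds on an open set, hence identically. Fixing $P_3$, we see that $G_j(P_1,P_2)$ is a polynomial in $(x_1,u_1)$ plus one in $(x_2,u_2)$. By homogeneity,
$$G_j=c'x_1^{k+1}u_1^{j+1}+c''x_2^{k+1}u_2^{j+1}.$$
It vanishes for $u_i=1/x_i$. Since $j<k$, this forces $c'=c''=0$.

Thus all $A_\alpha$ vanish, and $X^k$ is zero at all nodes for all these stars. Then every node is the vertex $0$, contrary to exactness on $\mathbb P_1$. □

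We construct a reference mesh from integers $M$, $L$ and $L'$.

In the *upper band* $0<Y<L$, cut the unit squares by parallel diagonals. Move each node $(i,j)$ with $0<j<L$ to $(i,j+(-1)^i/4)$. Call the resulting triangles *coarse*. In each coarse triangle that does not touch the boundary of the band, insert a small copy of the star of Lemma 4.1. Triangulate the remainder without horizontal edges and without new nodes on the coarse edges, treating translates alike. Divide each boundary edge of the band into $M$ equal parts and join the new nodes to the opposite vertex.

In the *lower band* $-L'<Y<0$, use one row of rectangles of width $1/M$, each cut by a diagonal. Repeat the pattern with the period cell $\mathcal C=(0,2)\times(-L',L)$.

A periodic slack $S$ is called *compatible* if it is, on each triangle, the limit of $\partial_XE_n$, where $E_n-a_n\hat U$ is continuous and piecewise $\mathbb P_k$, and $a_n\to1$.

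**Lemma 4.2.** *There are $M,L,L'$ and constants $\alpha,c_3>0$ such that:*

(i) *Every compatible slack has mean at least $\alpha$ on $\mathcal C$.*

(ii) *There is a periodic function $j(Y)$, constant on each band and with mean $\bar j\le\alpha/2$, such that $j\ge|\partial_X(\hat U-\mathcal I\hat U)|+c_3$. Here $\mathcal I$ is interpolation on the reference mesh.*

*Proof.* Let $S$ be compatible. On a star, $S$ has the form required in Lemma 4.1, because finite-dimensional spaces are closed. By (14), $S$ has mean at least $c_1>0$ on each coarse triangle containing a star. The constant $c_1$ does not depend on $M,L,L'$.

Put $c_2=c_1/(8C_1)$ and $c_3=c_2/8$. On the lower band, $|\partial_X(\hat U-\mathcal I\hat U)|\le CM^{-k}$, independently of $L'$. Fix $M$ so that this bound is at most $c_3$ and $M^{-k}\le2c_2$. Set $j=c_2/4$ there.

On the upper band, the inequality in (ii) holds for a constant $j_1$ independent of $L$. Fix an integer ratio $L'/L\ge4j_1/c_2$. Then (ii) holds with $\alpha=c_2L'/(L+L')$.

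For (i), let $\bar S(Y)=\frac12\int_0^2S\,dX$. It is the limit of $\frac12(E_n(X+2,Y)-E_n(X,Y))$, so it is a polynomial of degree at most $k+1$ on each triangle. The upper band has no interior horizontal edge. Therefore $\bar S$ is a single polynomial on $(0,L)$.

Suppose that the mean of $S$ is less than $\alpha$. By (14), $\int_{\mathcal C}|S|\le CL$, with $C$ independent of $L$. Thus the polynomials $t\mapsto\bar S(Lt)$ lie in a bounded set. For Lipschitz $\omega\ge0$, freezing $\omega(Y/L)$ on each coarse triangle gives
$$\int_0^1\omega(t)\bar S(Lt)\,dt\ge c_1\int_0^1\omega-\frac CL|\omega|_{W^{1,\infty}}.$$
Take $\omega$ concentrated near $0$, and then $L$ large. It follows that $\bar S(0+)\ge c_1/2$.

Each $\partial_XE_n$ is continuous across $Y=0$, and hence so is $S$. The triangles of the lower band with an edge on that line fill half of the band. By (14), the mean of $S$ over them is at least $c_1/(2C_1)-M^{-k}\ge2c_2$. So the mean on $\mathcal C$ is at least $\alpha$, a contradiction. □

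**Theorem 4.3.** *Let $k\ge1$ and let Assumption 1 hold. There are a quasi-uniform family of triangulations of $\Omega$ and a $C^\infty$ stationary problem as in Section 2.2 such that, for all small $h$,*
$$c\,h^{k/2}\le|U-U_h|_V\le C\,h^{k/2}.$$

*Proof.* The upper bound is (3). Take the center of $\Omega$ as the origin, and $r=1/24$.*Step 1: data and mesh.* Let $U=x+x^{k+1}/(k+1)$ on $D_6$. Choose $\lambda$ so that $m:=\lambda\partial_xU=\chi^k$, where $0\le\chi\in C_c^\infty(D_1)$ and $\int m=1$.

Let $1/h$ be a multiple of $4(L+L')$, and tile $\Omega$ with the reference mesh scaled by $h$. Put $\eta=h^{k/2}/\varepsilon$, for a small fixed $\varepsilon$. Move each node vertically by $\eta x\chi_1(\mathbf x)$, where $\chi_1\in C_c^\infty(\Omega)$ equals $1$ near $\bar D_6$. Since $\eta\to0$, the resulting meshes are quasi-uniform for small $h$, with constants independent of $\varepsilon$. On $D_6$ they are images of the reference mesh under
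$$A_h(X,Y)=h(X,Y+\eta X).$$

*Step 2: a comparison function.* Let $\Psi$ be periodic with $\Psi'=\bar j-j$. The function
$$z=h^k\bar jx+h^{k+1}\eta^{-1}\Psi\big((y-\eta x)/h\big)$$
is continuous and piecewise linear on the mesh in $D_6$. It satisfies
$$\partial_xz=h^kj,\qquad|\partial_yz|\le C\varepsilon h^{k/2},\qquad z=o(h^{k/2}).$$
For $v=\mathcal I_h(U-\chi_0z)$ and small $h$, we have $|\nabla e|\le C\varepsilon h^{k/2}$, with $C$ independent of $\varepsilon$. By Lemma 4.2(ii), $\partial_xe\ge(c_3-o(1))h^k$ on $D_3$.

For small $\varepsilon$, F2 gives $v\in K_h$. Since $\int m\,\partial_x(U-\mathcal I_hU)=O(h^{k+1})$, formula (2) gives
$$\mathcal E(U_h)\le\mathcal E(v)\le(\bar j+C\varepsilon^2+o(1))h^k\le\tfrac34\alpha h^k.\tag{15}$$

*Step 3: averaging the discrete solution.* Now let $e=U-U_h$, and suppose that $|e|_V=o(h^{k/2})$ along a subsequence. For $\mathbf c$ in the period lattice, let $m_{\mathbf c}=h^2|\mathcal C|\,m(A_h\mathbf c)$. Then $\sum m_{\mathbf c}\to1$. Define
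$$E_h=h^{-k-1}\sum_{\mathbf c}m_{\mathbf c}\,e\circ A_h(\cdot+\mathbf c),\qquad S^h=h^{-k}\sum_{\mathbf c}m_{\mathbf c}\,(\partial_xe)\circ A_h(\cdot+\mathbf c).$$
By F1, each $h^{-k}(\partial_xe)\circ A_h(\cdot+\mathbf c)$ in this sum is a slack on any fixed bounded set, for small $h$. Let $a_h\ge0$ be the mean of $S^h$ on $\mathcal C$.

Because $m=\chi^k$, for every $\delta>0$ and $|\mathbf x-\mathbf x'|\le Ch$ we have
$$|m(\mathbf x)-m(\mathbf x')|\le\delta m(\mathbf x)+C_\delta h^k.$$
With (14), this gives, for each fixed period $\mathbf c_0$,
$$\Big|a_h-h^{-k}\int m\,\partial_xe\Big|+|S^h(\cdot+\mathbf c_0)-S^h|_{L^1(\mathcal C)}\le C\delta(1+a_h)+C_\delta|e|_V.$$
By (2) and (15), $\limsup a_h\le\frac34\alpha$. By (14), a subsequence of $S^h$ converges to a periodic slack $S$ whose mean is at most $\frac34\alpha$.

Finally, on bounded sets,
$$|\partial_XE_h-S^h|_{L^1}\le C\eta h^{-k}|e|_V\to0.$$
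Thus $S$ is compatible, contrary to Lemma 4.2(i). □

**Corollary 4.4.** *Let $k\ge1$, let Assumption 1 hold, and let $\Gamma:\mathscr V\to[\gamma_0,\infty)$ be Lipschitz.*

(i) *Under Assumption 2, there are $C^\infty$ data $f,\phi$ and a smooth solution $u$ of* (P) *such that every solution of* (P$_h$) *satisfies $|u-u_h|_{\mathscr V}\ge ch^{r_k}$, for all small $h$ and all $\tau\le1/16$.*

(ii) *On the meshes of Theorem 4.3, the same statement holds with $h^{k/2}$ in place of $h^{r_k}$.*

*Proof.* Combine Lemma 2.3 with Theorems 3.5 and 4.3. □

**Remark 2.** The load in Lemma 2.3 does not depend on $\Gamma$. The corollary therefore includes arbitrarily weak coupling, and the exponent $k/2$ in Proposition 2.2 cannot be increased.

## 5. A scheme of full order

In this section $\phi$ need only be measurable, bounded and bounded away from zero. Divide each triangle into four by its edge midpoints, and let $\tilde V_h\supset V_h$ be the Lagrange space of degree $k$ on this refinement. Let $\Sigma_h$ be the space of piecewise $\mathbb P_{k-1}^2$ fields on $\mathcal T_h$, with $L^2$-projection $\Pi$.

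Denote by $\mathsf P_\gamma$ the pointwise projection onto the disc of radius $\gamma\phi(\mathbf x)$. It satisfies
$$(z_1-z_2,\mathsf P_\gamma z_1-\mathsf P_\gamma z_2)\ge|\mathsf P_\gamma z_1-\mathsf P_\gamma z_2|_{L^2}^2.\tag{16}$$
A *flux* for a solution $u$ of (P) is a field $z$ with $u'-\operatorname{div}z=f$ and $\nabla u=\mathsf P_{\Gamma(u)}z$. A smooth solution has the smooth flux $(1+\lambda)\nabla u$.

**Problem (M$_h$).** Find $(u_h^m,z_h^m)\in\tilde V_h\times\Sigma_h$, with $u_h^0=0$ and $\gamma=\Gamma(u_h)$, such that
$$(d_\tau u_h^m,v)+\big(z_h^m+(\mathrm{id}-\Pi)\nabla u_h^m,\nabla v\big)=(f^m,v)\quad\forall v\in\tilde V_h,\qquad\Pi\nabla u_h^m=\Pi\mathsf P_\gamma z_h^m.$$

**Lemma 5.1.** *There is a linear map $\mathcal F:V\to\tilde V_h$, equal to the identity on $V_h$, such that $\Pi\nabla\mathcal Fv=\Pi\nabla v$ and*
$$h^{-1}|v-\mathcal Fv|_{L^2}+|v-\mathcal Fv|_V\le C\operatorname{dist}_V(v,V_h).$$

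*Proof.* Let $\psi_E$ be the hat function of the refined mesh at the midpoint of a coarse edge $E$. For each interior edge, choose $p_E\in\mathbb P_{k-1}(E)$, extended constantly in the normal direction, so that $\psi_Ep_E$ has the same moments as $v$ against $\mathbb P_{k-1}(E)$.

If $k\ge2$, correct the moments against $\mathbb P_{k-2}(T)$ on each coarse triangle by a function $\psi_E\psi_{E'}p_T$. Here $E,E'$ are two edges of $T$ and $p_T\in\mathbb P_{k-2}$. This function vanishes on $\partial T$. All these moment problems have positive definite matrices.

Let $\mathcal Rv\in\tilde V_h$ be the sum of the corrections. Integration by parts gives $\Pi\nabla\mathcal Rv=\Pi\nabla v$. By scaling and the trace inequality, $\mathcal R$ is bounded in the norm $h^{-1}|\cdot|_{L^2}+|\cdot|_V$.

The Scott–Zhang projection $\mathcal Q$ onto $V_h$ satisfies $h^{-1}|v-\mathcal Qv|_{L^2}+|v-\mathcal Qv|_V\le C|v|_V$; see [18]. Take $\mathcal F=\mathcal Q+\mathcal R(\mathrm{id}-\mathcal Q)$. □

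**Theorem 5.2.** *Let $q<1$. Then* (M$_h$) *has a solution, and $u_h$ is unique. If $u$ solves* (P) *and has a flux $z\in H^1(\mathrm I;L^2(\Omega)^2)$, then*
$$|u-u_h|_{\mathscr V}^2\le\frac C{(1-q)^2}\int_{\mathrm I}\Big(\tau^2|z'|_{L^2}^2+|z-\Pi z|_{L^2}^2+\operatorname{dist}_V(u,V_h)^2+h^2\operatorname{dist}_V(u',V_h)^2\Big)dt.$$
*The constant depends only on $k$ and the mesh constants. For smooth solutions, $|u-u_h|_{\mathscr V}=O(\tau+h^k)$.*

*Proof.* Fix $\gamma>0$. The form $B(w,v)=\tau^{-1}(w,v)+((\mathrm{id}-\Pi)\nabla w,\nabla v)$ is symmetric and positive definite. Hence the first equation determines $u_h^m=w(z_h^m)$ as an affine function of $z_h^m$.

The second equation is the optimality condition for minimizing
$$z_h\mapsto\tfrac12B(w(z_h),w(z_h))+\int_\Omega\max_{|p|\le\gamma\phi}\big(p\cdot z_h-\tfrac12|p|^2\big).$$
This function is convex, differentiable and coercive on $\Sigma_h$, so a solution exists.

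By (16), the differences $(\theta,\sigma)$ of two solutions satisfy $(\sigma,\nabla\theta)\ge|\Pi\nabla\theta|_{L^2}^2$. This gives uniqueness of $u_h$ for fixed $\gamma$, and the Lipschitz estimate in (1). The scaling in (1) follows from $\mathsf P_\gamma z=\gamma\mathsf P_1(z/\gamma)$. So Lemma 2.1 applies to (M$_h$), and it suffices to estimate the discrete solution for the fixed value $\gamma=\Gamma(u)$.

By (16), $|u(t)-u(t')|_V\le|z(t)-z(t')|_{L^2}$. In particular, $u\in H^1(\mathrm I;V)$. Put $u^m=u(t_m)$, $z^m=z(t_m)$, and
$$\theta^m=u_h^m-\mathcal Fu^m,\qquad d^m=\mathsf P_\gamma z_h^m-\mathsf P_\gamma z^m.$$
Lemma 5.1 gives $\Pi\nabla\theta^m=\Pi d^m$. Hence, by (16),
$$(z_h^m-\Pi z^m,\nabla\theta^m)=(z_h^m-\Pi z^m,d^m)\ge\tfrac12|\Pi\nabla\theta^m|_{L^2}^2-\tfrac12|z^m-\Pi z^m|_{L^2}^2.$$

Let $\bar z^m$ be the mean of $z$ on $\mathrm I_m$. Subtract the averaged equation for $u$ from the discrete one, and test with $\theta^m$. This yields
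$$(d_\tau\theta^m,\theta^m)+\tfrac12|\theta^m|_V^2\le\tfrac12|z^m-\Pi z^m|_{L^2}^2+C\rho_m|\theta^m|_V,$$
where
$$\rho_m=|d_\tau(u^m-\mathcal Fu^m)|_{L^2}+|\bar z^m-\Pi z^m|_{L^2}+|(\mathrm{id}-\Pi)\nabla\mathcal Fu^m|_{L^2}.$$
Since $\nabla V_h\subset\Sigma_h$, the last term is at most $C\operatorname{dist}_V(u^m,V_h)$. The first is at most $Ch$ times the mean of $\operatorname{dist}_V(u',V_h)$ on $\mathrm I_m$.

Apply Young's inequality and sum over $m$, using $\theta^0=0$. Values at $t_m$ are replaced by values at $t\in\mathrm I_m$ by means of
$$\int_{\mathrm I_m}|z-z^m|_{L^2}^2\,dt\le\tau^2\int_{\mathrm I_m}|z'|_{L^2}^2\,dt.$$
This proves the estimate. □

## 6. Discussion and further research

For the class in Assumption 1, the question raised in [14] has the following answer. Pointwise discretization of the constraint converges for smooth solutions and weak coupling. The best order that can be guaranteed on quasi-uniform meshes is $k/2$. Restriction to uniform meshes raises this guarantee by less than $1/2$. Problem (M$_h$) recovers the order $k$ with a comparable number of unknowns.

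We have not shown that $r_k$ is the lowest order that occurs for smooth solutions on periodic meshes. Our results place that order between $k/2$ and $r_k$. The examples are two-dimensional and use a non-constant bound. For constant $\phi$, the cell problem of Section 3 would depend on two parameters, and the selection in Lemma 3.1 would need a replacement.

The lower bounds are asymptotic, and we have not estimated the mesh size at which they become visible. The finite difference scheme used for the computations in [14] is not covered. Finally, (M$_h$) involves integrals of $\mathsf P_\gamma z_h$. It remains to be determined how accurately these must be evaluated to retain the full order.
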